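\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}

\title[Blind identification of masks and windows]{On blind identification of time-frequency masks and windows from ambient noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the law of filtered white noise determines both the mask and the window of a time-frequency filter, up to a joint time-frequency shift. For non-negative compactly supported masks, with the noise level absorbed into the mask, we show that it does in three cases: for every window on $\R$ that vanishes on a half-line, for every compactly supported window on $\R^d$ whose support has a strictly convex hull, and for a generic Schwartz window. Competing windows need only be square integrable. The Gaussian window is an exception. For polynomial multiples of the Gaussian, uniqueness holds among bounded binary masks if $d=1$ or if the masks have null boundaries, and it can fail otherwise. In the first three cases we deduce that a binary mask with known bounds on its size and perimeter can be estimated consistently, together with the window and the noise level.
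\end{abstract}

\maketitle

\section{Introduction}
A time-frequency filter is built from two ingredients. The first is a \emph{window} $g\in L^2(\R^d)$ with $\|g\|_2=1$, which defines the short-time Fourier transform
\[
V_gf(z)=\langle f,\pi(z)g\rangle,\qquad \pi(z)g(t)=e^{2\pi i\xi\cdot t}g(t-x),\qquad z=(x,\xi)\in\R^{2d}.
\]
The second is a \emph{mask} $m$, which weights these coefficients before the signal is resynthesized:
\begin{equation}\label{eq_H}
H_{m,g}f=\int_{\R^{2d}}V_gf(z)\,\pi(z)g\ud m(z).
\end{equation}
When $m=\chi_\Omega$ the mask is called \emph{binary}, and we write $H_{\Omega,g}$.

Romero and Speckbacher \cite{RS} studied how to read off the setting of such a filter from its response to ambient noise. For Schwartz windows, they showed that logarithmically many observations of filtered white noise locate a sufficiently large binary mask up to a strip around its boundary. Their method needs neither the noise level nor the exact window. The window is not estimated, but it affects the width of the strip.

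This leaves open whether the model is identifiable at all. The Weyl symbol of \eqref{eq_H} is the convolution of $m$ with the Wigner distribution of $g$, so the window acts as an unknown blur. If a change of the mask could be exactly offset by a change of the window, no amount of data would separate the two. In this article we show that, apart from a trivial shift, this cannot happen for any window of finite duration on $\R$, nor for a generic window on $\R^d$. It does happen for the Gaussian, and there it matters that the mask is binary.

\section{Results}
\subsection{Identification with unknown window}
\subsubsection*{Setup}
A \emph{window} is a unit vector in $L^2(\R^d)$. A \emph{mask} is a non-zero finite positive Borel measure on $\R^{2d}$ with compact support. This covers binary masks, soft masks, and finitely supported masks on a lattice. We identify functions with the measures of which they are densities.

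\subsubsection*{Data}
We observe independent copies of $H_{m,g}\No$, where $\No$ is complex Gaussian white noise of unknown variance $\sigma^2>0$. The output is Gaussian with covariance $\sigma^2H_{m,g}^2$. Since $H_{m,g}\geq0$, knowing its law is the same as knowing $\sigma H_{m,g}=H_{\sigma m,g}$. We therefore absorb $\sigma$ into the mask. For a binary mask nothing is lost, as $\sigma\chi_\Omega$ determines both $\sigma$ and $\Omega$.

\subsubsection*{Goal}
We wish to decide whether $H_{m,g}$ determines the pair $(m,g)$.

\subsubsection*{Identification limits}
Call two pairs \emph{equivalent} if
\[
g_2=c\,\pi(z_0)g_1,\qquad m_2=m_1(\cdot+z_0),\qquad\text{for some } z_0\in\R^{2d},\ |c|=1.
\]
Equivalent pairs define the same filter, so uniqueness can only hold up to equivalence. The support condition on the masks is also needed. With $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$, \emph{any} two windows satisfy
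\begin{equation}\label{eq_swap}
H_{m_1,g_1}=H_{m_2,g_2}\qquad\text{for }m_1=|V_\varphi g_2|^2,\quad m_2=|V_\varphi g_1|^2;
\end{equation}
see Section \ref{sec_barg}. For Schwartz windows these weights are positive and rapidly decreasing.

\subsubsection*{Identification guarantees}
We say that a window $g$ is \emph{rigid} if, for all masks $m,\tilde m$ and all windows $\tilde g$,
\[
H_{m,g}=H_{\tilde m,\tilde g}\quad\Longrightarrow\quad(m,g)\text{ and }(\tilde m,\tilde g)\text{ are equivalent}.
\]
The following is our main result.

\begin{theorem}[Blind identification]\label{th_main}
A window $g$ is rigid in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $d=1$, and $g$ vanishes almost everywhere on a half-line;
\item $d\geq2$, and $\supp g$ is compact and has a strictly convex hull.
\end{enumerate}
\end{theorem}

Some comments are in order.

\noindent$\bullet$ Case (a) includes every window of finite duration, such as the rectangular, Hann and Kaiser windows, as well as the gammatone windows of auditory modeling. Rigidity is preserved by the Fourier transform, so every bandlimited window on $\R$ is also rigid.

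\noindent$\bullet$ Nothing is assumed about the competing window, and there is no largeness or regularity condition on either mask.

\noindent$\bullet$ For a rigid window, the boundary details of a binary mask are fully encoded in the law of the output, even though the window is unknown.

As a consequence, rigidity is typical.

\begin{theorem}\label{th_generic}
For every $d\geq1$, the rigid windows form a dense $G_\delta$ subset of the unit sphere of $L^2(\R^d)$. The same holds for the rigid Schwartz windows within $\{g\in\mathcal S(\R^d):\|g\|_2=1\}$, with the Schwartz topology.
\end{theorem}

\subsection{Gaussian and Hermite windows}
The Gaussian $\varphi$ is not rigid; see \eqref{eq_gauss}. We say that a window is of \emph{Hermite type} if it is a polynomial multiple of $\varphi$. For these windows, uniqueness can be recovered by restricting to binary masks.

\begin{theorem}\label{th_herm}
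Let $g_1$ be a window of Hermite type and $g_2$ any window. Let $\Omega_1,\Omega_2\subset\R^{2d}$ be bounded measurable sets of positive measure, and let $\sigma_1,\sigma_2>0$. Assume that $d=1$, or that $\partial\Omega_1$ and $\partial\Omega_2$ have Lebesgue measure zero. If
\[
\sigma_1H_{\Omega_1,g_1}=\sigma_2H_{\Omega_2,g_2},
\]
then $\sigma_1=\sigma_2$, and $(\chi_{\Omega_1},g_1)$ and $(\chi_{\Omega_2},g_2)$ are equivalent.
\end{theorem}

The masks considered in \cite{RS} have null boundaries. In higher dimensions, this hypothesis cannot simply be dropped.

\begin{theorem}\label{th_counter}
Let $d\geq2$ and $g_j(t)=2\sqrt\pi\,t_j\varphi(t)$, $j=1,2$. There exist bounded measurable sets $\Omega_1,\Omega_2$ of positive measure such that $H_{\Omega_1,g_1}=H_{\Omega_2,g_2}$. The two pairs are not equivalent.
\end{theorem}

\subsection{Estimation from ambient noise}
\subsubsection*{Assumptions}
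Let $\mathcal M_L$ be the class of compact sets $\Omega\subset B_L(0)$ with $|\Omega|\geq1/L$ whose boundary has $(2d-1)$-dimensional Hausdorff measure at most $L$. We assume that $\Omega\in\mathcal M_L$ for a known $L$, and observe $Y_k=H_{\Omega,g}\No_k$, $k=1,\dots,K$.

\subsubsection*{Proposed estimator}
Form the sample covariance $C_K=\frac1K\sum_k\langle\cdot,Y_k\rangle Y_k$. Let $(\hat\sigma_K,\widehat\Omega_K,\hat g_K)$ be any triple that minimizes, to within $1/K$, the trace norm
\[
\big\|C_K^{1/2}-\sigma'H_{\Omega',g'}\big\|_{\mathcal S^1}
\]
over all $\sigma'>0$, $\Omega'\in\mathcal M_L$ and windows $g'$. No information on $g$ is used.

\begin{theorem}\label{th_est}
Let $\Omega\in\mathcal M_L$. Suppose that $g$ is rigid, or that $d=1$ and $g$ is of Hermite type. Then, almost surely, as $K\to\infty$,
\[
|\hat\sigma_K-\sigma|+\inf_{z\in\R^{2d},\,|c|=1}\Big(\|\hat g_K-c\,\pi(z)g\|_2+\big|\widehat\Omega_K\triangle(\Omega-z)\big|\Big)\longrightarrow0.
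\]
\end{theorem}

\subsection{Related literature and technical overview}
Earlier work on the inverse problem for \eqref{eq_H} aims at the mask. Abreu and D\"orfler \cite{AD} and Ramos \cite{Ra} relate it to individual eigenfunctions for the Gaussian window. Luef and Skrettingland \cite{LS} study when the filter determines the mask for a fixed window. Abreu, Gr\"ochenig and Romero \cite{AGR} approximate the mask by accumulated spectrograms.

The closest work is \cite{RS}, from which we take the observation model, and its extension to non-binary masks by Halvdansson \cite{Ha}. Their white-noise estimators tolerate an unknown window, at the price of an error that persists as $K\to\infty$. Theorem \ref{th_est} removes this error and recovers the window as well. We know of no earlier uniqueness theorem for \eqref{eq_H} in which both mask and window are unknown.

Classical blind deconvolution relies on the generic irreducibility of the Fourier transforms of compactly supported factors \cite{LB}. Generic arguments also apply to the related discrete problem of recovering a signal and a window from a spectrogram \cite{BEE}. In our setting one factor is a Wigner distribution, which never has compact support, and the other is an arbitrary mask, whose Fourier transform may have many factors. We use instead that the masks are positive and that a Wigner distribution comes from an operator of rank one.

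Several ideas are borrowed. Identity \eqref{eq_swap} reflects the commutativity of Werner's convolutions \cite{We}, and \eqref{eq_gauss} comes from the diagonal representation of number states in quantum optics \cite{Su}. We select points where a Laplace transform varies slowly by a touching argument in the spirit of Wiman--Valiron theory \cite{Hay}. Theorem \ref{th_herm} uses the locality of differential operators of infinite order, familiar from the theory of hyperfunctions. Theorem \ref{th_counter} uses the Baire category form of convex integration \cite{Ki,DS}.

Our results have limitations. Unlike \cite{RS}, we give no finite-sample bounds, and we do not claim that the estimator is efficiently computable. We also do not decide whether \emph{every} window is identifiable among compact binary masks. For example, the hyperbolic secant is not covered, nor are windows whose support is a cube when $d\geq2$.

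\subsection{Organization}
Section \ref{sec_pre} collects tools from complex analysis. Section \ref{sec_filters} turns the equality of two filters into identities between Laplace transforms. Section \ref{sec_proofs} contains the proofs of the theorems.

\section{Preliminaries}\label{sec_pre}
\subsection{Notation}
The dot product on $\C^d$ is bilinear, and $|\cdot|$ is the Euclidean norm. We write $\La h(p)=\int h(t)e^{-p\cdot t}\ud t$ and $F^*(p)=\overline{F(\bar p)}$. A function on $\R$ is \emph{causal} if its support is bounded below. Constants in $\lesssim$ and $O(\cdot)$ may depend on the masks and windows, but not on the index of a sequence.

The \emph{characteristic function} of a probability measure $\mu$ on $\{|\omega|\leq B\}$ is $a(t)=\int e^{i\omega\cdot t}\ud\mu(\omega)$. It is entire and satisfies $|a(z)|\leq e^{B|\im z|}$, as well as $|a(z)-1|\leq1/2$ for $|z|\leq1/(3B)$. For real $t$ we have $a(-t)=\overline{a(t)}$. Hence, if $r$ is a constant multiple of a quotient of two such functions, then $\rho=\nabla r/r$ satisfies
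\begin{equation}\label{eq_sym}
\rho(-t)=-\overline{\rho(t)}\qquad\text{for a.e. }t\in\R^d.
\end{equation}

\subsection{Supports and growth}
We use the following classical facts; see \cite{Bo} and \cite[Sections 4.3 and 16.3]{Ho}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} (Titchmarsh--Lions) Let $\nu\neq0$ be a compactly supported measure and $0\ne h\in L^2$. If $h$ has compact support, then $\conv\supp(\nu*h)=\conv\supp\nu+\conv\supp h$. If $d=1$ and $h$ is causal, then $\min\supp(\nu*h)=\min\supp\nu+\min\supp h$.
\item\label{F2} If $0\neq h\in L^1(\R)$ is causal, then $\limsup_{T\to\infty}T^{-1}\log|\La h(T)|=-\min\supp h$.
\item\label{F3} If $\nu\neq0$ is a compactly supported measure on $\R^n$, then, as $T\to\infty$,
\[
T^{-1}\log\Big|\int e^{T\zeta\cdot z}\ud\nu(z)\Big|\longrightarrow\max_{z\in\supp\nu}\re\zeta\cdot z\qquad\text{in }L^1_{\rm loc}(\C^n).
\]
\item\label{F4} Every entire function of exponential type on $\C^d$ has the form $\int e^{a\cdot z}\ud\varsigma(a)$, where $\varsigma$ is a compactly supported complex measure on $\C^d$.
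\end{enumerate}

\subsection{Two estimates for holomorphic functions}
The first estimate propagates a bound from real to complex points.

\begin{lemma}\label{lem_touch}
Let $\lambda\in\R^d$, and let $\Phi$ be a $\C^2$-valued function, holomorphic near the ball $\{|p-\lambda|\leq R\}\subset\C^d$, with $\Phi(\lambda)\neq0$. Suppose that $|\Phi|\leq e^{\kappa R}|\Phi(\lambda)|$ on this ball, and that
\[
|\Phi(\lambda+x)|\leq e^{\tau\cdot x+\kappa|x|^2/R}|\Phi(\lambda)|,\qquad x\in\R^d,\ |x|\leq R,
\]
for some $\tau\in\R^d$ with $|\tau|\leq\kappa$. Then $|\Phi(\lambda+\zeta)|\leq e^{10\kappa|\zeta|}|\Phi(\lambda)|$ for all $\zeta\in\C^d$ with $|\zeta|\leq R$.
\end{lemma}

\begin{proof}
We may assume that $\zeta=x+iy$ with $|\zeta|<R/2$ and $y\neq0$. The function
\[
v(\zeta)=\log\frac{|\Phi(\lambda+\zeta)|}{|\Phi(\lambda)|}-\re\big(\tau\cdot\zeta+\kappa\,\zeta\cdot\zeta/R\big)
\]
is plurisubharmonic, at most $3\kappa R$ on the ball of radius $R$, and non-positive at its real points. Consider $s\mapsto v(x+sy/|y|)$ on the upper half-disc of radius $R/2$. The harmonic measure of the semicircle at $i|y|$ is $\frac4\pi\arctan(2|y|/R)$. Thus $v(\zeta)\leq8\kappa|y|$, and the claim follows.
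\end{proof}

The second estimate lets us divide by a rough function in a weak inequality.

\begin{lemma}\label{lem_div}
Let $0\neq g\in L^2(-1,1)$ and $A>0$. There exists $C>0$ with the following property. If $\Gamma$ is entire, $|\Gamma(z)|\leq Ae^{A|z|}$, and
\[
\Big|\int\Gamma g\phi\Big|\leq\delta\|\phi\|_{C^5}\qquad\text{for all }\phi\in C_c^\infty(-1,1),
\]
then $\max_{|z|\leq2}|\Gamma(z)|\leq C\delta^{7/8}$.
\end{lemma}

\begin{proof}
Let $\phi_s=s^{-1}\phi(\cdot/s)$ be a non-negative mollifier, and extend $g$ by zero. By the theorems of Lebesgue and Egorov, there are $c>0$ and a compact set $E\subset(-1,1)$ of positive measure such that $|g*\phi_s|\geq c$ and $|g|*\phi_s\leq1/c$ on $E$, for all small dyadic $s$.

Put $\eta=1/50$ and $\alpha=\max_E|\Gamma|=|\Gamma(t_0)|$, where $t_0\in E$. We may assume $\alpha>0$. Since $E$ is non-polar, its harmonic measure in $\{|z|<R\}\setminus E$ is at least $1-\eta$ on $|z|=2$, once $R=R(E)$ is large. The two-constants theorem and Cauchy's estimate give
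\[
\max_{|z|\leq2}|\Gamma|+\max_{[-1,1]}|\Gamma'|\lesssim\alpha^{1-\eta}.
\]
Testing against $\phi_s(t_0-\cdot)$ we obtain $\alpha\lesssim s\alpha^{1-\eta}+\delta s^{-6}$. As $\alpha\leq Ae^A$, we can take $s$ comparable to a small fixed multiple of $\alpha^\eta$ and absorb the first term. Hence $\alpha^{1+6\eta}\lesssim\delta$. Finally, $(1-\eta)/(1+6\eta)=7/8$.
\end{proof}

\section{Time-frequency filters and their Laplace transforms}\label{sec_filters}
\subsection{Basic properties}
The operator $H_{m,g}$ is positive, with trace $m(\R^{2d})$. Let $\ell_n>0$ and $f_n$ be its non-zero eigenvalues and orthonormal eigenfunctions. Filtered noise is the $L^2$-valued random variable
\begin{equation}\label{eq_noise}
H_{m,g}\No=\sum_n\ell_n\alpha_nf_n,
\end{equation}
where the $\alpha_n$ are independent complex normal variables of variance $\sigma^2$. In the setting of \cite{RS} this agrees with the distributional definition, by \cite[Lemma 4.2]{RS}.

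The following standard observation reduces our task to identifying the window.

\begin{lemma}\label{lem_known}
If $H_{m_1,g_1}=H_{m_2,g_2}$ and $g_2$ is a multiple of a time-frequency shift of $g_1$, then the two pairs are equivalent.
\end{lemma}

\begin{proof}
We may assume that $g_1=g_2=g$. For $w=(y,\eta)$,
\[
\tr\big(\pi(w)H_{m_j,g}\big)=\langle\pi(w)g,g\rangle\int e^{2\pi i(\eta\cdot x-y\cdot\xi)}\ud m_j(x,\xi).
\]
The first factor does not vanish near $w=0$, and the second is entire. Hence $m_1=m_2$.
\end{proof}

\begin{lemma}\label{lem_comp}
Let $g_n$ be windows and $m_n$ masks supported in a fixed ball. Suppose that $H_{m_n,g_n}\to H$ in the weak operator topology and $\tr H_{m_n,g_n}\to\tr H\in(0,\infty)$. Then, along a subsequence, $m_n\to m$ weakly, $g_n\to g$ in norm, and $H=H_{m,g}$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $m_n\to m$ and $g_n\to g$ weakly. For each $f$ we have $V_{g_n}f\to V_gf$ locally uniformly, so $H$ is given by \eqref{eq_H}. Taking traces, $m(\R^{2d})\|g\|_2^2=\tr H=m(\R^{2d})$. Thus $\|g\|_2=1$, and $g_n\to g$ in norm.
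\end{proof}

\subsection{The integral kernel}
Suppose that $H_{m_1,g_1}=H_{m_2,g_2}$, and let $\nu_j$ be the image of $m_j$ under $(x,\xi)\mapsto x$. Taking traces against multiplication operators gives $\nu_1*|g_1|^2=\nu_2*|g_2|^2$. By positivity,
\begin{equation}\label{eq_supp}
\supp\nu_1+\supp g_1=\supp\nu_2+\supp g_2.
\end{equation}
In particular, if $g_1$ is causal or compactly supported, then so is $g_2$.

Assume that we are in one of these two cases. Put $F_j=\La g_j$ and $W_j(\lambda)=\int e^{-\lambda\cdot x}\ud\nu_j(x)$. For real $\lambda$, let $\mu_{j,\lambda}$ be the image of $e^{-\lambda\cdot x}m_j/W_j(\lambda)$ under $(x,\xi)\mapsto\omega=2\pi\xi$. These are probability measures supported in a fixed ball $\{|\omega|\leq B\}$.

The filter has integral kernel $\int\pi(z)g_j(s)\overline{\pi(z)g_j(t)}\ud m_j(z)$, and
\[
\La(\pi(z)g_j)(p)=e^{-(p-i\omega)\cdot x}F_j(p-i\omega).
\]
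Integrating the kernel against $e^{-p\cdot s-(\lambda-p)\cdot t}$, we find that
\begin{equation}\label{eq_key}
W_j(\lambda)\int F_j(p-i\omega)\,F_j^*\big(\lambda-(p-i\omega)\big)\ud\mu_{j,\lambda}(\omega)\quad\text{does not depend on }j.
\end{equation}
This holds for $0<\re p<\lambda$ in the causal case, and for all $p\in\C^d$, $\lambda\in\R^d$ in the compactly supported case.

\subsection{The Berezin symbol}\label{sec_barg}
Identify $(x,\xi)\in\R^{2d}$ with $x-i\xi\in\C^d$, and write $\langle\lambda,z\rangle=\re(\lambda\cdot\bar z)$. Then $|V_\varphi g_j(z)|^2=|P_j(z)|^2e^{-\pi|z|^2}$, where the entire function $P_j$ is the Bargmann transform of $g_j$ \cite[Section 3.4]{Gr}. It is a polynomial when $g_j$ is of Hermite type. The Berezin symbol
\[
\langle H_{m_j,g_j}\pi(z)\varphi,\pi(z)\varphi\rangle=m_j*|V_\varphi g_j|^2(z)
\]
determines the operator. This proves \eqref{eq_swap}. For $\lambda\in\R^{2d}$ define
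\[
M_j(\lambda)=\int e^{2\pi\langle\lambda,z\rangle}\ud m_j(z),\qquad N_j(\lambda)=\int|P_j(\lambda+z)|^2e^{-\pi|z|^2}\ud z\in(0,\infty].
\]
We have $N_j(0)=1$ and, by subharmonicity, $|P_j|^2\leq N_j$. Integrating the Berezin symbol against $e^{2\pi\langle\lambda,z\rangle}$, we see from Tonelli's theorem that $H_{m_1,g_1}=H_{m_2,g_2}$ implies
\begin{equation}\label{eq_MN}
M_1N_1=M_2N_2\qquad\text{on }\R^{2d}.
\end{equation}
If both windows are of Hermite type, the converse follows from uniqueness for the Laplace transform.

As an example, let $g_j=2\sqrt\pi\,t_j\varphi$. Then $P_j=\sqrt\pi z_j$ and $N_j=1+\pi|\lambda_j|^2$. Multiplication by $N_j$ corresponds to applying
\begin{equation}\label{eq_D}
D_j=1+\frac1{4\pi}\big(\partial_{x_j}^2+\partial_{\xi_j}^2\big)
\end{equation}
to the mask. The function $b(t)=(1-t^2)_+^3$ is $C^2$ and satisfies $b''\geq-10b$. Let $w_0=c\prod_{l=1}^db(x_l/2)b(\xi_l/2)$ and $Q=(-2,2)^{2d}$. For small $c>0$,
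\begin{equation}\label{eq_sub}
0<D_jw_0<1\text{ in }Q,\qquad D_jw_0=0\text{ outside }Q.
\end{equation}
Thus $w_0$ and $D_1w_0$ are masks, and
\begin{equation}\label{eq_gauss}
H_{w_0,g_1}=H_{D_1w_0,\varphi}.
\end{equation}
So the Gaussian is not rigid in any dimension.

\section{Proof of the main results}\label{sec_proofs}
\subsection{Proof strategy}
The proof of Theorem \ref{th_main} has three steps.

\noindent$\bullet$ We let $\lambda\to\infty$ in \eqref{eq_key}, which amounts to feeding the filter a steep exponential. Since the windows may oscillate near the edge of their supports, we must first find points $\lambda$ near which their Laplace transforms are almost constant (Lemmas \ref{lem_1d} and \ref{lem_dd}).

\noindent$\bullet$ The leading term of \eqref{eq_key} shows that $g_2=rg_1$, where $r$ is meromorphic and has the symmetry \eqref{eq_sym} about the point at which the window begins (Proposition \ref{prop_first}).

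\noindent$\bullet$ Further centers of symmetry force $r$ to be an exponential. In case (b) they come from the curved boundary of the support. In case (a) the next term of \eqref{eq_key} supplies an approximate center, and we show that its displacement is much larger than the error.

\subsection{Points of slow variation}

\begin{lemma}\label{lem_1d}
Let $h\in L^2(\R,\C^2)$ be causal with $\min\supp h=0$, and let $\Phi=\La h$. There exist $C>0$ and positive sequences $\lambda_n\to\infty$, $\kappa_n\to0$, with $1/\kappa_n<\lambda_n$ and $\Phi(\lambda_n)\neq0$, such that
\begin{equation}\label{eq_slow}
|\Phi(\lambda_n+\zeta)|\leq C|\Phi(\lambda_n)|\qquad\text{for all complex }|\zeta|\leq1/\kappa_n,
\end{equation}
and
\begin{equation}\label{eq_slope}
-\frac{\mathrm d}{\mathrm d\lambda}\log|\Phi(\lambda)|\Big|_{\lambda=\lambda_n}\geq\frac14\kappa_n^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
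Replacing $h$ by a multiple of $e^{-t}h$ only rescales $\Phi$ and shifts its argument. We may therefore assume $\|h\|_1\leq1$, so that $|\Phi|\leq1$ in the right half-plane. For $\lambda,T>0$ let
\[
U(\lambda)=-\log|\Phi(\lambda)|\in[0,\infty],\qquad V(T)=\min_{\lambda\geq T}U(\lambda),\qquad\kappa(T)=V(2T)/T.
\]
The function $V$ is finite and non-decreasing, and tends to infinity.

\emph{Step 1: choice of scale.} The two-constants theorem in the right half-plane slit along $[T,\infty)$ gives
\[
U(\lambda)\geq\tfrac2\pi V(T)\arcsin(\lambda/T)\geq\tfrac2\pi\lambda V(T)/T,\qquad0<\lambda<T.
\]
If $V(T)/T$ did not tend to zero, this would contradict \ref{F2}. Hence $\kappa(T)\to0$. We claim that, for infinitely many $T=2^k$,
\begin{equation}\label{eq_gap}
\Delta:=V(2T)-V(T)\geq\kappa(T)^{1/2}V(2T)=\kappa(T)^{3/2}T.
\end{equation}
Otherwise $V(2T)\leq(1-\kappa(T)^{1/2})^{-1}V(T)$ for all large dyadic $T$. Since $\kappa(T)\to0$, this gives $V(T)=O(\sqrt T)$. Then $\sum_k\kappa(2^k)^{1/2}<\infty$, and the same inequality shows that $V$ is bounded, which is false.

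\emph{Step 2: choice of point.} Fix a large $T$ satisfying \eqref{eq_gap}, write $\kappa=\kappa(T)$, and set
\[
\psi(\lambda)=\frac{\Delta}{4T}(3T-\lambda)+\frac{4\kappa}{T}(T-\lambda)_+^2,\qquad0<\lambda\leq3T.
\]
The value $V(T)$ is attained by $U$ at a point of $[T,2T)$, where $U+\psi\leq V(T)+\Delta/2<V(2T)$. On $(0,T/2]\cup[2T,3T]$ we have $U+\psi\geq V(2T)$. Thus $U+\psi$ attains its minimum at some $\lambda\in(T/2,2T)$. At this point,
\[
U(\lambda)\leq\kappa T,\qquad\tfrac14\kappa^{3/2}\leq U'(\lambda)=-\psi'(\lambda)\leq5\kappa,
\]
which gives \eqref{eq_slope}. As $\psi'$ is Lipschitz with constant $8\kappa/T$, minimality also gives
\[
U(\lambda+x)\geq U(\lambda)+U'(\lambda)x-4\kappa x^2/T,\qquad|x|\leq T/2.
\]
Lemma \ref{lem_touch} therefore applies with $R=T/2$ and $5\kappa$ in place of $\kappa$. Since $\kappa T\to\infty$, it yields \eqref{eq_slow}.
\end{proof}

In several variables we only need \eqref{eq_slow}.

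\begin{lemma}\label{lem_dd}
Let $h\in L^2(\R^d,\C^2)$ have compact support, and let $\Phi=\La h$. Let $\ee$ be a unit vector such that $0$ is the only minimizer of $\ee\cdot t$ on $\supp h$. Then \eqref{eq_slow} holds for some $\kappa_n\to0$ and $\lambda_n\in\R^d$ with $\Phi(\lambda_n)\ne0$, $|\lambda_n|\to\infty$ and $\lambda_n/|\lambda_n|\to\ee$.
\end{lemma}

\begin{proof}
Assume $\|h\|_1\leq1$. Then $\log|\Phi(p)|\leq k(\re p)$, where $k(\lambda)=\max_{t\in\supp h}(-\lambda\cdot t)$. By hypothesis, $k$ is differentiable at $\ee$, with $k(\ee)=0$ and $\nabla k(\ee)=0$. Given a small $\kappa>0$, choose $\eta\in(0,\kappa)$ such that $k(\lambda)\leq\kappa\eta$ for $|\lambda-\ee|\leq3\eta$. With $R=\eta T$, we get
\[
\log|\Phi(p)|\leq\kappa R\qquad\text{if }|\re p-T\ee|\leq3R.
\]
The restriction of $h$ to $\{\ee\cdot t\leq\kappa\eta/2\}$ is non-zero, so its Laplace transform is non-zero at some $\lambda^0\in\R^d$. Apply \ref{F2} to the image of $e^{-\lambda^0\cdot t}h(t)\ud t$ under $t\mapsto\ee\cdot t$. It shows that the point $\lambda^1=\lambda^0+T\ee$ satisfies $\log|\Phi(\lambda^1)|\geq-\kappa R$ for arbitrarily large $T$. Take such a $T$ with $R\geq\max\{|\lambda^0|,1/\kappa\}$.

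Let $\lambda$ maximize $\log|\Phi(\lambda)|-3\kappa|\lambda-\lambda^1|^2/R$ over the real ball $|\lambda-\lambda^1|\leq2R$. Comparison with the center gives $|\lambda-\lambda^1|\leq R$ and $\log|\Phi(\lambda)|\geq-\kappa R$. Hence Lemma \ref{lem_touch} applies with $\tau=6\kappa(\lambda-\lambda^1)/R$ and $6\kappa$ in place of $\kappa$. Since $|\lambda-T\ee|\leq2\kappa T$, it remains to let $\kappa\to0$.
\end{proof}

\subsection{The quotient of the two windows}
We say that two pairs are \emph{aligned} in the direction $\ee$ if $0$ is the only minimizer of $\ee\cdot t$ on each of the supports of $g_1,g_2,\nu_1,\nu_2$.

Suppose that the two filters agree and that $\ee\cdot t$ has a unique minimizer on the set \eqref{eq_supp}. It then has unique minimizers $t_j$ on $\supp g_j$ and $x_j$ on $\supp\nu_j$, and $x_1+t_1=x_2+t_2$. Pass to the equivalent pairs with windows $g_j(\cdot+t_j)$, and translate both masks in time by $-(x_1+t_1)$. The resulting pairs are aligned, and their filters still agree.

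\begin{prop}\label{prop_first}
Let $H_{m_1,g_1}=H_{m_2,g_2}$, with the pairs aligned in the direction $\ee$. Assume that $d=1$ and $\ee=1$, or that the windows have compact support. Then there exist $c\neq0$ and probability measures $\mu_1,\mu_2$ on $\{|\omega|\leq B\}$ whose characteristic functions satisfy
\[
a_1g_1=c\,a_2g_2.
\]
\end{prop}

\begin{proof}
By \ref{F1}, Lemma \ref{lem_1d} or Lemma \ref{lem_dd} applies to $h=(\nu_1*g_1,\nu_2*g_2)$, for which $\Phi=(W_1F_1,W_2F_2)$. By \eqref{eq_slow} and the theorems of Montel and Liouville, a subsequence of $\Phi(\lambda_n+\cdot)/|\Phi(\lambda_n)|$ converges locally uniformly to a constant unit vector $(c_1,c_2)$.

The probability measures $e^{-\lambda_n\cdot x}\nu_j/W_j(\lambda_n)$ converge weakly to $\delta_0$. Hence $W_j(\lambda_n+\cdot)/W_j(\lambda_n)\to1$ locally uniformly, and so
\[
W_j(\lambda_n)F_j^*(\lambda_n-\zeta)/|\Phi(\lambda_n)|\longrightarrow\overline{c_j}\qquad\text{locally uniformly in }\zeta.
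\]
We may also assume that $\mu_{j,\lambda_n}\to\mu_j$ weakly. Dividing \eqref{eq_key} by $|\Phi(\lambda_n)|$ and passing to the limit, we see that
\[
\overline{c_j}\int F_j(p-i\omega)\ud\mu_j(\omega)=\overline{c_j}\,\La(a_jg_j)(p)
\]
does not depend on $j$. Thus $\overline{c_1}a_1g_1=\overline{c_2}a_2g_2$. Since $a_j\neq0$ almost everywhere, neither $c_j$ vanishes.
\end{proof}

\subsection{Proof of Theorem \ref{th_main}(a)}
Let $H_{m_1,g_1}=H_{m_2,g_2}$ with $g_1=g$. After a reflection we may assume that $g_1$ is causal, and then that the pairs are aligned in the direction $\ee=1$. Apply Proposition \ref{prop_first}, and replace $(m_2,g_2)$ by $(|c|^{-2}m_2,cg_2)$. This gives up the normalization of $g_2$ but preserves \eqref{eq_key}, and now
\begin{equation}\label{eq_ag}
a_1g_1=a_2g_2.
\end{equation}
Put $r=a_1/a_2$ and $\rho=r'/r$. It suffices to show that $\rho$ is constant near $0$. Indeed, the constant is then imaginary by \eqref{eq_sym}, so $r(t)=e^{i\omega_0t}$ with $\omega_0\in\R$, and Lemma \ref{lem_known} applies.

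\emph{Step 1: a common expansion.} Apply Lemma \ref{lem_1d} to $h=(g_1,g_2)$, so that $\Phi=(F_1,F_2)$. We take $n$ large and drop it from the notation. The functions $G_j(\zeta)=F_j(\lambda+\zeta)/|\Phi(\lambda)|$ are uniformly bounded on $|\zeta|\leq1/\kappa$. Hence
\[
G_j'=O(\kappa),\qquad G_j''=O(\kappa^2)\qquad\text{on }|\zeta|\leq1/(2\kappa).
\]
By \eqref{eq_ag}, the function $\int G_j(\zeta-i\omega)\ud\mu_j(\omega)$ does not depend on $j$. Evaluating it and its derivative at $0$ gives
\[
G_1(0)=G_2(0)+O(\kappa),\qquad G_1'(0)=G_2'(0)+O(\kappa^2).
\]
Since $|G_1(0)|^2+|G_2(0)|^2=1$, both $|G_j(0)|$ tend to $2^{-1/2}$, and the quotients $G_j'(0)/G_j(0)$ differ by $O(\kappa^2)$. Let $\eps=-\overline{G_1'(0)/G_1(0)}$. Taylor's formula gives, for $j=1,2$,
\begin{equation}\label{eq_taylor}
F_j^*(\lambda-\zeta)=F_j^*(\lambda)\Big(1+\eps\zeta+O\big(\kappa^2(1+|\zeta|^2)\big)\Big),\qquad|\zeta|\leq1/(2\kappa).
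\end{equation}
The derivative of $\log|\Phi|$ at $\lambda$ equals $\sum_j|G_j(0)|^2\re\big(G_j'(0)/G_j(0)\big)=-\re\eps+O(\kappa^2)$. By \eqref{eq_slope},
\begin{equation}\label{eq_eps}
|\eps|\lesssim\kappa,\qquad\re\eps\geq\tfrac15\kappa^{3/2}.
\end{equation}

\emph{Step 2: return to the time domain.} Let $(\beta_1,\beta_2)$ be a unit vector proportional to $(W_1(\lambda)F_1^*(\lambda),W_2(\lambda)F_2^*(\lambda))$. Set
\[
b_j(t)=\beta_j\int e^{i\omega t}\ud\mu_{j,\lambda}(\omega),\qquad v=b_1(g_1+\eps g_1')-b_2(g_2+\eps g_2'),
\]
where derivatives are taken in the sense of distributions on $\R$. The Laplace transform of $b_j(g_j+\eps g_j')$ is
\[
\beta_j\int F_j(p-i\omega)\big(1+\eps(p-i\omega)\big)\ud\mu_{j,\lambda}(\omega).
\]
We claim that $|\La v(p)|\lesssim\kappa^2|p|^2$ on the line $\re p=1$, on which the $F_j$ are bounded. For $|p|\leq1/(4\kappa)$ this follows by inserting \eqref{eq_taylor} into \eqref{eq_key}. For larger $|p|$ it follows from the trivial bound $|\La v(p)|\lesssim1+\kappa|p|$. By Fourier inversion along this line,
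\[
|\langle v,\phi\rangle|\lesssim\kappa^2\|\phi\|_{C^4},\qquad\phi\in C_c^\infty(-1,1).
\]
The function $u=(b_1-\eps b_1')g_1-(b_2-\eps b_2')g_2$ is uniformly bounded in $L^2$, and
\[
(1+\eps\partial)u=v-\eps^2(b_1'g_1-b_2'g_2)',\qquad u=(1-\eps\partial)(1+\eps\partial)u+\eps^2u''.
\]
Hence $|\langle u,\phi\rangle|\lesssim\kappa^2\|\phi\|_{C^5}$, and the same bound holds for $a_2u$. By \eqref{eq_ag}, $a_2u=\Gamma g_1$, where
\[
\Gamma=a_2(b_1-\eps b_1')-a_1(b_2-\eps b_2')
\]
is entire and $|\Gamma(z)|\lesssim e^{2B|z|}$. As $0\in\supp g_1$, Lemma \ref{lem_div} gives
\begin{equation}\label{eq_Gamma}
\Gamma=O(\kappa^{7/4})\qquad\text{on }|z|\leq2.
\end{equation}

\emph{Step 3: comparison of symmetries.} Evaluating \eqref{eq_Gamma} at $0$ gives $\beta_1=\beta_2+O(\kappa)$. Thus $|a_j|$ and $|b_j|$ are uniformly bounded above and below on a fixed disc around $0$. The following estimates hold on such a disc, which we shrink whenever we use Cauchy's estimate.

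With $q=b_1/b_2$, \eqref{eq_Gamma} implies
\[
r+O(\kappa^{7/4})=\frac{b_1-\eps b_1'}{b_2-\eps b_2'}=q-\eps q'+O(\kappa^2).
\]
In particular $q=r+O(\kappa)$, and so $q'=r'+O(\kappa)$. Substituting back, $q=r\big(1+\eps\rho+O(\kappa^{7/4})\big)$. Taking logarithmic derivatives,
\begin{equation}\label{eq_final}
q'/q=\rho+\eps\rho'+O(\kappa^{7/4}).
\end{equation}
Both $q'/q$ and $\rho$ satisfy \eqref{eq_sym}, and therefore $\rho'(-t)=\overline{\rho'(t)}$. For small real $t$, add \eqref{eq_final} at $t$ to the complex conjugate of \eqref{eq_final} at $-t$. The result is
\[
2(\re\eps)\,\rho'(t)=O(\kappa^{7/4}).
\]
By \eqref{eq_eps}, $\rho'(t)=O(\kappa^{1/4})$. Since $\rho$ does not depend on $n$, we conclude that $\rho'=0$ near $0$. \qed

\subsection{Proof of Theorem \ref{th_main}(b)}
Let $H_{m_1,g_1}=H_{m_2,g_2}$ with $g_1=g$, and put $S=\conv\supp g_1$. Support functions are differentiable almost everywhere. So, for almost every unit vector $\ee$, the function $\ee\cdot t$ has a unique minimizer on the set \eqref{eq_supp}. For each such $\ee$, Proposition \ref{prop_first} gives
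\[
a_{1,\ee}(t)\,g_1(t+t_1(\ee))=c_\ee\,a_{2,\ee}(t)\,g_2(t+t_2(\ee)).
\]
In particular, $\supp g_2$ is a translate of $\supp g_1$. Passing to an equivalent pair, we may assume that the supports agree, so that $t_1(\ee)=t_2(\ee)=:t(\ee)$.

The meromorphic functions $c_\ee^{-1}(a_{1,\ee}/a_{2,\ee})(\cdot-t(\ee))$ all equal $g_2/g_1$ almost everywhere on $\{g_1\neq0\}$. They are therefore one and the same function $r$. By \eqref{eq_sym}, $\rho=\nabla r/r$ satisfies $\rho(2t(\ee)-t)=-\overline{\rho(t)}$ almost everywhere. Hence every vector $2(t(\ee)-t(\ee'))$ is a period of $\rho$.

By strict convexity, the points $t(\ee)$ are dense in $\partial S$. The periods of a measurable function form a closed group, which thus contains $2(\partial S-\partial S)$. This set contains $0$, spans $\R^d$, and is connected because $d\geq2$. So the group is $\R^d$, and $\rho$ is a constant vector, imaginary by the symmetry above. Thus $r(t)=ce^{i\omega_0\cdot t}$, and Lemma \ref{lem_known} applies. \qed

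\subsection{Proof of Theorem \ref{th_generic}}
The function $\operatorname{dist}(g,\tilde g)=\inf_{z,|c|=1}\|\tilde g-c\,\pi(z)g\|_2$ is continuous on pairs of windows. The infimum is attained, since $V_g\tilde g$ is continuous and vanishes at infinity. Let $E_k$ be the set of windows $g$ such that $H_{m,g}=H_{\tilde m,\tilde g}$ for some probability measures $m,\tilde m$ on $\overline{B_k(0)}$ and some window $\tilde g$ with $\operatorname{dist}(g,\tilde g)\geq1/k$. By Lemma \ref{lem_known}, the set of non-rigid windows is $\bigcup_kE_k$.

Each $E_k$ is closed. Indeed, let $g_n\in E_k$ converge to $g$, with corresponding $m_n,\tilde m_n,\tilde g_n$. Along a subsequence $m_n\to m$ weakly. Then $H_{\tilde m_n,\tilde g_n}=H_{m_n,g_n}\to H_{m,g}$ weakly, and all traces equal $1$. Lemma \ref{lem_comp}, applied to $(\tilde m_n,\tilde g_n)$, shows that $g\in E_k$.

Hence the rigid windows form a $G_\delta$ set in both topologies. To see that it is dense, approximate a given window by a function in $C_c^\infty$, add a small multiple of a bump whose support is a larger ball, and normalize. The result is rigid by Theorem \ref{th_main}. \qed

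\subsection{Proof of Theorem \ref{th_herm}}
Let $m_j=\sigma_j\chi_{\Omega_j}$. Since $N_1$ is a polynomial, \eqref{eq_MN} gives $|P_2(\lambda)|^2\leq N_2(\lambda)\leq Ce^{C|\lambda|}$. Thus $P_2$ has exponential type. Define
\begin{align*}
N_j(\lambda,\lambda')&=\int P_j(\lambda+z)\overline{P_j(\lambda'+z)}e^{-\pi|z|^2}\ud z,\\
M_j(\lambda,\lambda')&=\int e^{\pi(\lambda\cdot\bar z+\overline{\lambda'}\cdot z)}\ud m_j(z).
\end{align*}
These functions are entire in $(\lambda,\overline{\lambda'})$. They are the extensions of $N_j,M_j$ to $\C^{2d}$, in linear coordinates in which $\R^{2d}$ is the diagonal and the real part of a point is $(\lambda+\lambda')/2$. In particular, they satisfy \eqref{eq_MN}. From \ref{F4} and
\begin{equation}\label{eq_gi}
\int e^{a\cdot z+\overline{b\cdot z}}e^{-\pi|z|^2}\ud z=e^{a\cdot\bar b/\pi}
\end{equation}
we obtain the inversion formula
\begin{equation}\label{eq_inv}
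P_j(\lambda)\overline{P_j(\lambda')}=\int N_j(\lambda+z,\lambda'-z)e^{-\pi|z|^2}\ud z.
\end{equation}
It is therefore enough to show that $m_1=m_2$ after the second pair is replaced by an equivalent one. For then $N_1=N_2$, and $g_2=cg_1$ by \eqref{eq_inv}. We write
\[
k_j(\lambda)=2\pi\max_{z\in\supp m_j}\langle\lambda,z\rangle,\qquad k=k_1-k_2.
\]

\emph{Case 1: $d=1$.} We first show that $P_2$ has finitely many zeros. Otherwise, choose zeros $\lambda_n\to\infty$ with $\theta_n=\lambda_n/|\lambda_n|\to\theta$. The probability measures $e^{2\pi\langle\lambda_n,z\rangle}m_j/M_j(\lambda_n)$ concentrate on the set where $2\pi\langle\theta,z\rangle=k_j(\theta)$. Moreover, $N_1$ is positive and its leading homogeneous part is a multiple of $|\lambda|^{2\deg P_1}$. So \eqref{eq_MN} gives
\[
\frac{N_2(\lambda_n+w)}{N_2(\lambda_n)}\leq Ce^{C|w|}\quad(w\in\C),\qquad\frac{N_2(\lambda_n+t\theta_n)}{N_2(\lambda_n)}\to e^{k(\theta)t}\quad(t\in\R).
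\]
Hence a subsequence of $P_2(\lambda_n+\theta_nw)/N_2(\lambda_n)^{1/2}$ converges locally uniformly to an entire function $q(w)$ of exponential type. It satisfies $q(0)=0$ and, by dominated convergence,
\begin{equation}\label{eq_q}
\int_\C|q(t+z)|^2e^{-\pi|z|^2}\ud z=e^{k(\theta)t},\qquad t\in\R.
\end{equation}

Write $q(z)=\int e^{az}\ud\varsigma(a)$ as in \ref{F4}, and put $u(z)=\int e^{az-a^2/(2\pi)}\ud\varsigma(a)$. Let $\gamma$ be the centered Gaussian density on $\R$ with variance $1/\pi$. Then $q=u*\gamma$, and by \eqref{eq_gi} the left side of \eqref{eq_q} is $|u|^2*\gamma(t)$. Convolution with $\gamma$ is injective on functions of exponential growth, so $u(z)u^*(z)=ce^{k(\theta)z}$ with $c>0$. Thus $u$ has no zeros, and it is a non-zero multiple of an exponential by Hadamard's theorem. So is $q$, which contradicts $q(0)=0$.

It follows that $P_2$ is a polynomial times an exponential. A time-frequency shift removes the exponential, so we may assume that $P_2$ is a polynomial and, by symmetry, that $\deg P_2\leq\deg P_1$. Regard $N_j$ as a polynomial in two real variables. Its leading part is a multiple of $|\lambda|^{2\deg P_j}$, and hence
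\[
N_2(-i\zeta)/N_1(-i\zeta)=c+O(|\zeta|^{-1}),\qquad\zeta\in\R^2,\ |\zeta|\to\infty,
\]
for some constant $c$. By \eqref{eq_MN}, the Fourier transform of $m_1-cm_2$ is $O(|\zeta|^{-1}|\widehat{m_2}(\zeta)|)$ at infinity. Thus $m_1-cm_2$ belongs to the Sobolev space $W^{1,2}(\R^2)$. It takes finitely many values and has compact support, so it vanishes. Finally, $c=1$ because the two filters have the same trace.

\emph{Case 2: null boundaries.} We first arrange that $N_2$ has exponential type zero. By \eqref{eq_MN} and \ref{F3},
\[
T^{-1}\log|N_2(T\lambda,T\lambda')|\longrightarrow k\big(\tfrac{\lambda+\lambda'}2\big)\qquad\text{in }L^1_{\rm loc}.
\]
The limit is continuous, plurisubharmonic, and depends only on the real part, so $k$ is convex. By Hartogs' lemma, for every $\delta>0$,
\begin{equation}\label{eq_type}
|N_2(\lambda,\lambda')|\leq C_\delta\exp\Big(k\big(\tfrac{\lambda+\lambda'}2\big)+\delta|\lambda|+\delta|\lambda'|\Big).
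\end{equation}
By \eqref{eq_inv}, $|P_2(\lambda)P_2(\lambda')|$ obeys a bound of the same form. Squaring it and integrating against Gaussians, we get $N_2(\lambda)N_2(-\lambda)\leq C_\delta'e^{4\delta|\lambda|}$ on $\R^{2d}$.

On the other hand, \eqref{eq_MN} and the positivity of the masks give $T^{-1}\log N_2(T\lambda)\to k(\lambda)$ for every $\lambda\in\R^{2d}$. Therefore $k(\lambda)+k(-\lambda)\leq0$. A convex, positively homogeneous function with this property is linear. Shifting the second pair, we may assume that $k=0$. Then \eqref{eq_type} says that $N_2$ has exponential type zero.

Now expand $N_j(\lambda)=\sum_\alpha c_{j,\alpha}\lambda^\alpha$ in the $2d$ real coordinates, and let $\mathcal D_j=\sum_\alpha c_{j,\alpha}(2\pi)^{-|\alpha|}\partial^\alpha$. Type zero means that $\sum_\alpha|c_{j,\alpha}|\alpha!R^{|\alpha|}<\infty$ for all $R$. By Cauchy's estimates, for every $s>0$ and every entire function $\phi$ on $\C^{2d}$,
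\begin{equation}\label{eq_local}
|\mathcal D_j\phi(z)|\leq C_s\sup\{|\phi(z+w)|:w\in\C^{2d},\ |w|\leq s\}.
\end{equation}
Identity \eqref{eq_MN} says that $\int\mathcal D_1\phi\ud m_1=\int\mathcal D_2\phi\ud m_2$ for every complex exponential $\phi$. By Fourier inversion, the same holds for $\phi_\delta(z)=\delta^{-d}e^{-\pi|z-z_0|^2/\delta}$.

We have $\int\mathcal D_j\phi_\delta\ud z=N_j(0)=1$. By \eqref{eq_local}, the integral of $|\mathcal D_j\phi_\delta|$ over $|z-z_0|\geq3s$ tends to $0$ as $\delta\to0$. If $z_0\notin\partial\Omega_1\cup\partial\Omega_2$, both masks are constant near $z_0$, and letting $\delta\to0$ gives $m_1(z_0)=m_2(z_0)$. Hence $m_1=m_2$ almost everywhere. \qed

\subsection{Proof of Theorem \ref{th_counter}}
We use the notation of \eqref{eq_D} and \eqref{eq_sub}. Let $X_0$ be the set of pairs
\[
(u,v)=(D_2w,D_1w),\qquad w\in w_0+C_c^\infty(Q),
\]
such that $0<u,v<1$ in $Q$. It is non-empty by \eqref{eq_sub}. Its weak closure $X$ in $L^2(Q)^2$ is compact and metrizable. By the converse of \eqref{eq_MN}, $H_{u,g_1}=H_{v,g_2}$ on $X_0$, and this identity extends to $X$ by weak continuity.

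Given $(u,v)\in X_0$, choose $a\in C_c^\infty(Q)$ with $0\leq a\leq\frac12u(1-u)$ and $\|a\|_2\geq\frac14\|u(1-u)\|_2$. Add $4\pi n^{-2}a\cos(nx_2)$ to $w$. The pair changes only on $\supp a$, and becomes
\[
(u_n,v_n)=\big(u-a\cos(nx_2)+O(1/n),\ v+O(1/n)\big),
\]
with uniform errors. Thus $(u_n,v_n)\to(u,v)$ weakly, and for large $n$,
\begin{equation}\label{eq_pert}
(u_n,v_n)\in X_0,\qquad\|u_n-u\|_2\geq\tfrac18\|u(1-u)\|_2.
\end{equation}

The norm is lower semicontinuous on $X$, so by Baire's theorem its points of continuity are dense. Choose such a point $(u,v)$ with $\int u>0$. Any sequence in $X$ that converges weakly to it converges in norm. Take one such sequence $(u^k,v^k)$ in $X_0$, and perturb each term as above, so that the new sequence has the same weak limit. Both sequences converge in norm, and \eqref{eq_pert} forces $\|u^k(1-u^k)\|_2\to0$. Hence $u=\chi_{\Omega_1}$ for a measurable set $\Omega_1\subset Q$. Oscillating in $x_1$ instead gives $v=\chi_{\Omega_2}$.

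Taking traces, $|\Omega_2|=|\Omega_1|>0$. The pairs are not equivalent, because the zero sets $\{z_1=0\}$ and $\{z_2=0\}$ of $V_\varphi g_1$ and $V_\varphi g_2$ are not translates of each other. \qed

\subsection{Proof of Theorem \ref{th_est}}
Let $H=H_{\Omega,g}$ and write $Y_k=\sum_n\ell_n\alpha_n^kf_n$, as in \eqref{eq_noise}. By the strong law of large numbers, almost surely $C_K\to\sigma^2H^2$ in Hilbert--Schmidt norm. Hence $C_K^{1/2}\to\sigma H$ in operator norm. In addition, almost surely,
\[
\tr C_K^{1/2}\leq\sum_n\langle C_Kf_n,f_n\rangle^{1/2}\leq\Big(\sum_n\ell_n\Big)^{1/2}\Big(\frac1K\sum_{k=1}^K\sum_n\ell_n|\alpha_n^k|^2\Big)^{1/2}\longrightarrow\sigma\tr H.
\]
By Fatou's lemma the traces converge to $\sigma\tr H$. Positive operators that converge weakly, with traces converging to that of the limit, converge in trace norm \cite[Chapter 2]{Si}. So $C_K^{1/2}\to\sigma H$ in $\mathcal S^1$. Since the true triple is a candidate in the minimization, also $\hat\sigma_KH_{\widehat\Omega_K,\hat g_K}\to\sigma H$ in $\mathcal S^1$.

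Fix a realization with this property, and consider any subsequence. The indicator functions of sets in $\mathcal M_L$ have uniformly bounded variation and support. Along a further subsequence, $\chi_{\widehat\Omega_K}\to\chi_{\tilde\Omega}$ in $L^1$, with $|\tilde\Omega|\geq1/L$. Taking traces, $\hat\sigma_K\to\tilde\sigma=\sigma|\Omega|/|\tilde\Omega|$. By Lemma \ref{lem_comp}, we may also assume that $\hat g_K\to\tilde g$ in norm, with $\tilde\sigma H_{\tilde\Omega,\tilde g}=\sigma H$.

By rigidity, or by Theorem \ref{th_herm}, $\tilde\sigma=\sigma$ and $(\chi_{\tilde\Omega},\tilde g)$ is equivalent to $(\chi_\Omega,g)$. Thus every subsequence has a further subsequence along which the error tends to zero. \qed

\end{document}
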